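# Consistent selection via the Lasso for bounded dictionaries: the projection kernel and the exponent 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many terms the sparsest approximation of a regression function may have if the Lasso is to select it from a bounded dictionary of $M$ functions on a random design. Let $k$ be the number of terms and $K$ the kernel of the projection onto their span. Under a population incoherence condition, we show that a sample of size
$$n\gtrsim k\log(Mn)+\sqrt k\,\big\{\|K(X_1,X_1)-k\|_{L_2}+\|K(X_1,X_2)\|_{L_4}\big\}$$
suffices, and that neither kernel term can be improved. For dictionaries with values $\pm1$ under the usual coherence condition, and $M$ polynomial in $n$, the largest size that can always be selected is of exact order $n^{4/5}$. This limit persists if the functions are three-wise independent. If the target functions are four-wise independent, sizes of order $n/\log(Mn)$ can be selected.

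## Contents

1. Introduction
   - 1.1. Beyond pairwise correlations
2. Selection of large approximations via $\ell_1$ penalized least squares
   - 2.1. Main results: the sample size for selection
   - 2.2. Proof of Theorem 2.1
   - 2.3. Proof of Theorem 2.3

Appendix

References

## 1. Introduction

This paper concerns the number of terms that the Lasso can select in an approximating regression model. The framework is that of Bunea [4]. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with regression function $f$, and we are given a dictionary $f_1,\dots,f_M$ of bounded functions. The target is the index set $I^*$ of the sparsest linear combination that lies within a distance of order $r$ from $f$.

The consistency theorem of [4] requires $r\gtrsim\sqrt{\log(Mn)/n}$ and $kr\to0$, where $k=|I^*|$. It therefore stops short of $k=\sqrt n$. We ask which property of the $k$ target functions sets the actual limit. Three examples, with $M$ polynomial in $n$, indicate the range of the answer.

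1. The $f_j$ take the values $\pm1$, as do classifiers, binary covariates and two-level factors. The limit is $k\asymp n^{4/5}$.
2. The target functions are four-wise independent, while the remaining ones may be, for instance, nonlinear functions of them. Then $k$ may be of order $n/\log n$.
3. Nothing is known beyond boundedness and incoherence. The limit drops to $k\asymp n^{2/3}$.

Two distinctions help to place these statements in the literature.

The first concerns the design. Selection by the Lasso is governed by the irrepresentable condition on the *sample* Gram matrix [17, 18]. Wainwright [17] showed that, for Gaussian designs, it follows from its population version when $n\gtrsim k\log M$. A recent universality result for linearly dependent covariates is [14]. For general bounded designs, the usual route is to compare the two Gram matrices entry by entry. This takes $n\gtrsim k^2\log M$ for the coherence conditions of [4, 12]. The corresponding step for $\pm1$ variables in Ising model selection [15] takes $n\gtrsim k^3\log M$.

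The second concerns the signals covered and the meaning of recovery. For bounded orthonormal systems, Candès and Romberg [6] verify the irrepresentable condition with about $k\log M$ observations, provided the coefficients have random signs. Fixed signs have been treated for Fourier and related systems, by combinatorial arguments that use their algebraic structure [7, 11]. Candès and Plan [5] allow fixed signs and general systems. Their inexact dual certificate yields recovery by basis pursuit and error bounds, but not the support of the Lasso.

We treat fixed signs and general bounded dictionaries. The problem turns on the bias of a misspecified least squares fit. The first order term of this bias is known from Mammen [13] and from Chang, Kuchibhotla and Rinaldo [8], whose Remark 2 bounds it by the variance of the leverage. This is the origin of our first kernel term. For orthonormal $\pm1$ dictionaries that term vanishes. Our contribution is to identify the obstruction that remains, to show that terms of higher order add nothing to it, and to control the fluctuations down to $n\asymp k\log(Mn)$.

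### 1.1. Beyond pairwise correlations

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the law of $X$, and let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be their empirical versions. Rescaling the $f_j$ changes neither the target nor the selected set, so we take $\|f_j\|=1$.

Given $r>0$ and $C_f>0$, suppose that some $\lambda$ satisfies
$$\Big\|f-\sum_{j}\lambda_jf_j\Big\|^2\le C_fr^2 .$$
Let $k\ge1$ be the least number of non-zero components of such a vector. Let $f^*=\sum_j\lambda_j^*f_j$ be a best $k$-term approximation of $f$, and let $I^*$ be the support of $\lambda^*$.

**Condition (C).** For a constant $B$ specified below, $\min_{j\in I^*}|\lambda_j^*|>Br$.

Write $I=I^*$, $f_I=(f_j)_{j\in I}$ and $\Sigma=Ef_I(X)f_I(X)'$. The orthogonal projection onto the span of the target functions has kernel
$$K(x,y)=f_I(x)'\Sigma^{-1}f_I(y).$$
We always have $EK(X_1,X_1)=EK(X_1,X_2)^2=k$. Our results depend on the next moments:
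$$\tau=\{\operatorname{Var}K(X_1,X_1)\}^{1/2},\qquad \kappa=\{EK(X_1,X_2)^4\}^{1/4}. \tag{1.1}$$
Neither involves the functions outside $I^*$, and neither is determined by pairwise correlations.

## 2. Selection of large approximations via $\ell_1$ penalized least squares

As in [4], let $\hat I$ be the support of a minimizer $\hat\lambda$ of
$$\frac1n\sum_{i=1}^n\Big\{Y_i-\sum_j\lambda_jf_j(X_i)\Big\}^2+2r\sum_j\|f_j\|_n|\lambda_j|. \tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm and identify functions with their vectors of sample values. Let $F$ be the $n\times k$ matrix with rows $f_I(X_i)'$, and let $\hat\Sigma=F'F/n$. Put
$$s_j=\operatorname{sign}\lambda_j^*,\qquad \hat s_j=s_j\|f_j\|_n\quad(j\in I),\qquad \xi=Y-f^*.$$
If $\hat\Sigma$ is invertible, define for $l\notin I$ and $j\in I$
$$\hat\alpha_l=\hat\Sigma^{-1}F'f_l/n,\qquad q_l=f_l-F\hat\alpha_l,\qquad q_j=F\hat\Sigma^{-1}e_j .$$

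We use the standard witness argument [17]. Let $\tilde\lambda$ vanish outside $I$, and set
$$\tilde\lambda_j=\lambda_j^*+\langle q_j,\xi\rangle_n-r(\hat\Sigma^{-1}\hat s)_j,\qquad j\in I. \tag{2.2}$$
This vector satisfies the optimality conditions of (2.1) if its signs on $I$ are $s$ and
$$|\langle q_l,\xi\rangle_n+r\hat\alpha_l'\hat s|<r\|f_l\|_n,\qquad l\notin I. \tag{2.3}$$
It is then the only minimizer. Indeed, all minimizers have the same residual, so (2.3) forces them to vanish outside $I$, and $F$ has full column rank.

### 2.1. Main results: the sample size for selection

**Assumption (A1).** *The error $W=Y-f(X)$ satisfies $E(e^{|W|}\mid X)\le b$.*

**Assumption (A2).** *$\|f_j\|_\infty\le L$ for all $j$, and $\|f-f^*\|_\infty\le L^*$.*

**Assumption (A3).** *Every row of $\Sigma^{-1}$ has $\ell_1$ norm at most $\Gamma$. For $l\notin I$, the vector $\alpha_l=\Sigma^{-1}Ef_I(X)f_l(X)$ satisfies $|\alpha_l|_1\le\varrho$, where $\varrho+\sqrt{C_f}<1$.*

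**Remark 2.1.** The coherence condition of [4] is
$$\max_{i\in I}\max_{j\ne i}|\langle f_i,f_j\rangle|\le C/k. \tag{2.4}$$
For $C<1/2$, a Neumann series gives $\Gamma=1/(1-C)$ and $\varrho=C/(1-C)$. Thus (A3) covers the values $C=1/45$ and $C_f<1/64$ used in [4, Remark 2.2 and Lemma 3.6].

**Theorem 2.1.** *Let $n\ge2$. Assume (A1)–(A3) and condition (C) with $B=9\Gamma^2$. There is a constant $A$, depending only on $b,L,L^*,\Gamma,\varrho,C_f$, such that if $r\ge A\sqrt{\log(Mn)/n}$ and*
$$n\ge A\{k\log(Mn)+\sqrt k\,(\tau+\kappa)\}, \tag{2.5}$$
*then, with probability at least $1-1/(Mn)$, the minimizer of (2.1) is unique and*
$$\hat I=I^*,\qquad |\hat\lambda-\lambda^*|_\infty\le Br .$$

**Corollary 2.2.** *After enlarging $A$, condition (2.5) may be replaced by:*

(a) *$n\ge A\{k\log(Mn)+k^{5/4}\}$, if the target functions take the values $\pm1$ and (2.4) holds with $C<1/2$;*

(b) *$n\ge Ak\log(Mn)$, if the target functions are centered and four-wise independent;*

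(c) *$n\ge A\{k\log(Mn)+k^{3/2}\}$, in general.*

*Proof.* Put $H=\Gamma L^2k$. Since $\|\Sigma^{-1}\|_{op}\le\Gamma$, we have $|K|\le H$. Hence $\tau\le H$ and $\kappa^4\le H^2k$, which gives (c).

In case (a), the isotropic vector $x=\Sigma^{-1/2}f_I(X)$ satisfies $x'\Sigma x=k$. Therefore $K(X,X)-k=x'(\mathrm{Id}-\Sigma)x$, and $\tau^2\le H\|\mathrm{Id}-\Sigma\|_{HS}^2\le HC^2$.

In case (b), $\Sigma=\mathrm{Id}$. Expanding the powers gives $\tau^2\le kL^2$ and $\kappa^4\le3k^2+kL^4$. □

The next theorem shows that each kernel term is needed, at every scale at which it dominates. The constants implicit in $\asymp$ are absolute.

**Theorem 2.3.** *There is an absolute constant $A_0>0$ with the following property. Let $k=4md$, where $m$ is a power of $4$ and $d$ is one or even. There are two orthonormal dictionaries $\{f_0,\dots,f_k\}$, bounded by $7/5$, for which the kernel of $f_1,\dots,f_k$ satisfies, respectively,*

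(i) *$\tau=0$ and $\kappa\asymp k^{1/2}m^{1/4}$;*

(ii) *$\tau\asymp k^{1/2}m^{1/2}$ and $\kappa\asymp k^{1/2}m^{1/4}$.*

*The first consists of three-wise independent $\pm1$ variables. For either dictionary, let $Y=f(X)$ with $f=k^{-1/2}\sum_{j=1}^kf_j$. Suppose that $n\to\infty$, $k\log n/n\to0$ and*
$$n\le A_0\sqrt k\,(\tau+\kappa).$$
*Then, with probability tending to one, there is no $r>0$ for which a minimizer of (2.1) has support $\{1,\dots,k\}$.*

**Remark 2.2.** In these examples take $r=A\sqrt{\log(Mn)/n}$ and $C_f<1$. For large $n$ we have $I^*=\{1,\dots,k\}$, and (A1)–(A3) and (C) hold. If $d=1$, then $f$ is also uniformly bounded, and the first dictionary defeats the Lasso once $k$ is a large multiple of $n^{4/5}$. The exponent in Corollary 2.2(a) is therefore exact, and four-wise independence in (b) cannot be weakened to three-wise independence. The failure is specific to the Lasso: unpenalized least squares recovers $\lambda^*$ exactly in these examples, with probability tending to one.

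**Remark 2.3.** Condition (C) implies $kB^2r^2\le\Gamma\|f\|^2$. When $f$ is bounded, as in [4], the requirement $n\gtrsim k\log(Mn)$ is thus automatic if the constant in $r$ is large. Only the kernel terms then restrict $k$.

**Remark 2.4.** Theorem 2.3 is a worst case statement, and (2.5) is not necessary for every dictionary. The kernel enters our proof only through the mean $\bar\beta$ in Lemma A.2. For Walsh functions on a uniform design, translating the sample shows that $\bar\beta=0$. The proof then needs only $n\gtrsim k\log(Mn)$, in agreement with [7].

### 2.2. Proof of Theorem 2.1

The difficult term in (2.3) is $\hat\alpha_l'\hat s$. We control it by a result on least squares.

Let $(x_i,g_i)$, $i\le n$, be independent copies of $(x,g)\in\mathbb R^k\times\mathbb R$, where
$$Exx'=\mathrm{Id},\qquad |x|^2\le H,\qquad |g|\le1,\qquad Egx=0. \tag{2.6}$$
In particular $k\le H$. In agreement with (1.1), put $\tau^2=\operatorname{Var}|x|^2$ and $\kappa^4=E(x_1'x_2)^4$. Define
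$$S=\sum_ix_ix_i',\qquad \hat\beta=S^{-1}\sum_ig_ix_i,\qquad \delta=\frac{\sqrt H\,\tau}{n}+\frac{H\kappa^2}{n^2}.$$

**Proposition 2.4.** *There are absolute constants $c_1,c_2$ such that the following holds for $n\ge2$, $t\ge\log n$, $n\ge c_1Ht$ and any fixed $v$ with $|v|^2\le H$. With probability at least $1-2e^{-t}$,*
$$S\succeq n\,\mathrm{Id}/6\qquad\text{and}\qquad |v'\hat\beta|\le c_2\big(\delta+\sqrt{Ht/n}\big).$$

*Proof.* Apply Markov's inequality to Lemma A.1 of the Appendix, with $p=t$. Bound the mean by Lemma A.2, and the probability of $\mathcal G_1^c$ by (A.2). □

*Proof of Theorem 2.1.* Put $t=3\log(Mn)$ and $H=\Gamma L^2k$. Below, $c$ denotes constants that do not depend on $A$, and $\varepsilon$ denotes constants that tend to zero as $A$ grows. We intersect at most $5M$ events, each failing with probability at most $2e^{-t}$. Since (2.5) forces $n$ to be large, the total is at most $1/(Mn)$.

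*The design.* Hoeffding's inequality gives $\max_j|\,\|f_j\|_n-1|\le L^2\sqrt{t/n}$, so $|\hat s-s|\le\varepsilon$. By (A.2),
$$\hat\Sigma\succeq\Sigma/6\succeq\mathrm{Id}/(6\Gamma).$$
Since $\hat\alpha_l'\hat\Sigma\hat\alpha_l\le\|f_l\|_n^2$, it follows that $|\hat\alpha_l|\le c$.

*The penalty outside $I$.* For $l\notin I$, apply Proposition 2.4 with
$$x=\Sigma^{-1/2}f_I(X),\qquad g=\frac{f_l(X)-\alpha_l'f_I(X)}{2L},\qquad v=\Sigma^{-1/2}s .$$
Here $s'(\hat\alpha_l-\alpha_l)=2Lv'\hat\beta$, and (2.5) gives $\delta+\sqrt{Ht/n}\le\varepsilon$. Hence
$$|\hat\alpha_l'\hat s|\le\varrho+\varepsilon. \tag{2.7}$$

*The penalty inside $I$.* For $j\in I$, let $\alpha_j$ and $\hat\alpha_j$ be the population and sample coefficients in the regression of $f_j$ on $f_{I\setminus j}$. They are empty if $k=1$. By block inversion,
$$\alpha_j=-\frac{(\Sigma^{-1})_{I\setminus j,\,j}}{(\Sigma^{-1})_{jj}},\qquad (\hat\Sigma^{-1}s)_j=(\hat\Sigma^{-1})_{jj}\,(s_j-\hat\alpha_j's_{I\setminus j}).$$
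As $1\le(\Sigma^{-1})_{jj}\le\Gamma$, we have $1+|\alpha_j|_1\le\Gamma$. The residual $\phi=f_j-\alpha_j'f_{I\setminus j}$ thus satisfies $\|\phi\|_\infty\le\Gamma L$ and $\|\phi\|^2\ge1/\Gamma$.

The kernel of $f_{I\setminus j}$ is $K(x,y)-\phi(x)\phi(y)/\|\phi\|^2$. Its two moments (1.1) exceed those of $K$ by at most $\Gamma^3L^2$. Proposition 2.4, applied to this smaller family with $g=\phi/(\Gamma L)$, gives $|(\hat\alpha_j-\alpha_j)'s_{I\setminus j}|\le\varepsilon$. Consequently
$$|\hat\Sigma^{-1}\hat s|_\infty\le6\Gamma^2+\varepsilon. \tag{2.8}$$

*The errors.* We have $\xi=(f-f^*)+W$. Bernstein's inequality for $(f-f^*)^2$ gives
$$\|f-f^*\|_n\le\|f-f^*\|+L^*\sqrt{t/n}\le(\sqrt{C_f}+\varepsilon)r .$$
On the design event, $\|q_l\|_n\le1+\varepsilon$ and $\|q_j\|_n\le\sqrt{6\Gamma}$. All entries of these vectors are bounded by $c\sqrt k$. Conditionally on the design, Bernstein's inequality and (A1) give, for each such vector $q$,
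$$|\langle q,W\rangle_n|\le c\big(\sqrt{t/n}+\sqrt k\,t/n\big)\le\varepsilon r .$$

By (2.7), the left side of (2.3) is now at most $(\sqrt{C_f}+\varrho+\varepsilon)r$. So (2.3) holds for large $A$. By (2.2) and (2.8),
$$|\tilde\lambda-\lambda^*|_\infty\le(\sqrt{6\Gamma}+6\Gamma^2+\varepsilon)r\le9\Gamma^2r .$$
Condition (C) shows that $\tilde\lambda$ has signs $s$ on $I$, which completes the proof. □

### 2.3. Proof of Theorem 2.3

We place a four dimensional regression with a small bias in each of $m$ orthogonal cells, in such a way that the biases add up.

*The cell.* Let $(z,g)\in\mathbb R^4\times\mathbb R$ have one of the following laws.

(i) It takes values in $\{\pm1\}^5$, with density $1+\frac12z_1z_2z_3(z_4+g)$ relative to the uniform law.

(ii) We have $z=w\zeta$ and $g=h\zeta_4$. Here $\zeta$ is uniform on $\{\pm1\}^4$, and $(w,h)$ is independent of $\zeta$ and uniform on $\{(1/5,-7/5),(7/5,1/5)\}$.

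In both cases the five coordinates are orthonormal.

*The dictionary.* Let $U$ be the $m\times m$ tensor power of $\mathbf 1_4\mathbf 1_4'-2\,\mathrm{Id}$. Its rows $u_1,\dots,u_m$ are orthogonal sign vectors, and its row and column sums equal $\sqrt m$. Identify $\mathbb R^k$ with $\mathbb R^m\otimes\mathbb R^4\otimes\mathbb R^d$, and put $I=\{1,\dots,k\}$.

With probability $1/d$ an observation is *active*. We then draw a uniform cell $a\le m$ and an independent pair $(z,g)$, and set
$$f_I(X)=u_a\otimes z\otimes\mathbf 1_d,\qquad f_0(X)=g .$$
Otherwise the $4m$ blocks of length $d$ in $f_I(X)$ are independent uniform sign vectors with sum zero, and $f_0(X)$ is an independent uniform sign.

Two different coordinates of one block have inner product $1/d-(1-1/d)/(d-1)=0$. All other pairs are orthogonal on both types of observation. The dictionary is therefore orthonormal. In case (i) it consists of signs whose joint law is invariant under a global change of sign, so they are three-wise independent.

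*The kernel.* If $X_1$ and $X_2$ are both active, with values $(a,z)$ and $(\tilde a,\tilde z)$, then $K(X_1,X_2)=md\,z'\tilde z\,1\{a=\tilde a\}$. If exactly one is active, the kernel vanishes. If neither is active, it is a sum of $4m$ independent centered terms. Each is twice a sum of $d/2$ signs sampled without replacement, and so has fourth moment at most $12d^2$ by Hoeffding's comparison. Thus
$$\kappa^4=m^3d^2E(z'\tilde z)^4+O(k^2)\asymp k^2m .$$
On the diagonal, $K$ equals $k|z|^2/4$ for an active observation and $k$ otherwise. Hence $\tau=0$ in case (i), and $\tau=24k/(25\sqrt d)\asymp\sqrt{km}$ in case (ii).

*Reduction to cells.* Let $N=4n/k$ be the expected number of observations in a cell, so that $N/\log n\to\infty$. The matrix Chernoff inequality gives $\|\hat\Sigma-\mathrm{Id}\|_{op}=o_P(1)$.

Let $(z^i,g^i)$ denote the pair drawn for an active observation $i$. Put $G_a=N^{-1}\sum_{i\in a}z^i(z^i)'$, and let $\hat\beta_a$ be the least squares coefficient of $g$ on $z$ within cell $a$. The spaces $u_a\otimes\mathbb R^4\otimes\mathbf 1_d$ are orthogonal to each other and to all inactive observations. On the $a$th of them, $\hat\Sigma$ acts as $G_a$. Since $\mathbf 1_k=m^{-1/2}\sum_au_a\otimes\mathbf 1_4\otimes\mathbf 1_d$, we obtain
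$$\hat\Sigma^{-1}\mathbf 1_k=\frac1{\sqrt m}\sum_au_a\otimes G_a^{-1}\mathbf 1_4\otimes\mathbf 1_d,\qquad \hat\alpha_0'\mathbf 1_k=\frac1{\sqrt m}\sum_a\mathbf 1_4'\hat\beta_a. \tag{2.9}$$

We first show that
$$|\hat\Sigma^{-1}\mathbf 1_k-\mathbf 1_k|_\infty=o_P(1). \tag{2.10}$$
Let $\Phi(G)$ be a bounded Lipschitz map that equals $G^{-1}$ when $\|G-\mathrm{Id}\|_{op}\le1/2$. With probability tending to one, replacing every $G_a^{-1}$ by $\Phi(G_a)$ leaves (2.9) unchanged.

Condition on the set of active observations, whose size is $mN(1+o_P(1))$. Each coordinate of the modified vector has as its mean a coordinate of $E\Phi(G_1)\mathbf 1_4$, which tends to one. Changing one active observation changes the coordinate by $O(1/(N\sqrt m))$. By the bounded differences inequality, it deviates from its mean by $\eta$ with probability at most $2e^{-c\eta^2N}$. A union bound over the $4m$ distinct coordinates proves (2.10).

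Next condition on the cell counts. By Bernstein's inequality they equal $N(1+o_P(1))$, uniformly in $a$. The cells are now independent. With probability tending to one, the truncation in Lemma A.3 affects none of the $\hat\beta_a$. That lemma and Chebyshev's inequality give
$$\hat\alpha_0'\mathbf 1_k=\begin{cases}-\big(\tfrac32+o_P(1)\big)\sqrt m/N^2+o_P(1)&\text{in case (i)},\\[2pt] -\big(\tfrac{672}{625}+o_P(1)\big)\sqrt m/N+o_P(1)&\text{in case (ii)}.\end{cases}$$
The upper bound on $n$ says that $N\le cA_0m^{1/4}$ in case (i) and $N\le cA_0m^{1/2}$ in case (ii). For small $A_0$, therefore,
$$P(|\hat\alpha_0'\mathbf 1_k|\ge2)\to1. \tag{2.11}$$

*Conclusion.* The norms $\|f_j\|_n$, $j\in I$, have a common value $\omega$. Both $\omega$ and $\|f_0\|_n$ tend to one in probability. Suppose that, for some $r$, a minimizer has support $I$ and sign vector $\sigma$. Its optimality conditions read
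$$\hat\lambda_I=k^{-1/2}\mathbf 1_k-r\omega\hat\Sigma^{-1}\sigma,\qquad \omega|\hat\alpha_0'\sigma|\le\|f_0\|_n .$$
If $J=\{j:\sigma_j=-1\}$ were non-empty, then (2.10) would give, uniformly in $J$,
$$\mathbf 1_J'\hat\Sigma^{-1}\sigma=\mathbf 1_J'\hat\Sigma^{-1}\mathbf 1_k-2\,\mathbf 1_J'\hat\Sigma^{-1}\mathbf 1_J\le(-1+o_P(1))|J| .$$
It would follow that $\mathbf 1_J'\hat\lambda_I>0$, contrary to the definition of $J$. Hence $\sigma=\mathbf 1_k$, and the second optimality condition contradicts (2.11). None of the events used depends on $r$. □

## Appendix

We first state the inequalities that we use.

**Scalar inequalities** ([3, Theorems 2.10 and 6.2], [10, Theorem 4]).

- *Bernstein.* Let $\zeta_i$ be independent, with $n^{-1}\sum_iE|\zeta_i|^p\le p!\,w^2\theta^{p-2}/2$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$, their average is within $w\sqrt{2t/n}+\theta t/n$ of its mean.
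- *Bounded differences.* If a function of independent variables changes by at most $c_i$ with its $i$th argument, it deviates from its mean by $\eta$ with probability at most $2\exp(-2\eta^2/\sum c_i^2)$. For sums this is Hoeffding's inequality.
- *Hoeffding's comparison.* A continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement.

**Matrix Chernoff inequality** ([16]). Under (2.6), for $0<\eta<1$, the smallest eigenvalue of $\nu^{-1}\sum_{i\le\nu}x_ix_i'$ is below $1-\eta$ with probability at most $ke^{-\eta^2\nu/(2H)}$. The largest is above $1+\eta$ with probability at most $ke^{-\eta^2\nu/(3H)}$.

**Moment inequality** ([2, Theorem 2]). Let $Z$ be a function of independent variables. Obtain $Z^{(i)}$ by replacing the $i$th variable with an independent copy, and let $\tilde E$ integrate over the copies. For $p\ge2$,
$$\|Z-EZ\|_{L_p}\le4\sqrt p\,\|\sqrt V\|_{L_p},\qquad V=\tilde E\sum_i(Z-Z^{(i)})^2. \tag{A.1}$$

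In the next two lemmas we work under the hypotheses of Proposition 2.4, with $c_1$ large. The letter $c$ denotes absolute constants that do not depend on $c_1$, and copies carry a tilde. For a fixed set $J$ of at least $n/3$ indices, the matrix Chernoff inequality gives
$$P\Big(\sum_{i\in J}x_ix_i'\not\succeq n\,\mathrm{Id}/6\Big)\le\pi:=ke^{-n/(24H)}\le e^{-100t}\le n^{-100}. \tag{A.2}$$
Since $\hat\beta'S\hat\beta\le n$, we have $|\hat\beta|\le\sqrt6$ when $S\succeq n\,\mathrm{Id}/6$. Put
$$\bar\beta=E\big[\hat\beta\,1\{S\succeq n\,\mathrm{Id}/6\}\big].$$

For a sample of size $n$ or $n-1$, let $R$ be the inverse of $\sum x_ix_i'$ if this sum is $\succeq n\,\mathrm{Id}/6$, and let $R=0$ otherwise. Define
$$a_i(u)=|u'Rx_i|+|u'R\tilde x_i| .$$
We have $\|R\|_{op}\le6/n$ and $\sum_i(u'Rx_i)^2=u'Ru$. Hence, for $|u|^2\le H$ and a further independent copy $x$,
$$a_i(u)\le\frac{12H}n,\qquad \tilde E\sum_ia_i(u)^2\le\frac{84H}n,\qquad E_x\,a_i(x)^2\le\frac{144H}{n^2}. \tag{A.3}$$

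The first lemma rests on two observations. The influence of one data point on $v'\hat\beta$ is controlled by quantities of the same form as $v'\hat\beta$, so the moment inequality closes on itself. Also, either half of the sample keeps $S$ invertible while the other half is resampled.

Split the indices into sets $J_1,J_2$ of size at least $n/3$, and let $\mathcal G_a=\{\sum_{i\in J_a}x_ix_i'\succeq n\,\mathrm{Id}/6\}$.

**Lemma A.1.** *For $p=t$ and $|v|^2\le H$,*
$$\|v'(\hat\beta-\bar\beta)1_{\mathcal G_1}\|_{L_p}\le c\sqrt{Hp/n}\,\big(1+\sqrt H|\bar\beta|\big).$$

*Proof.* Put $\beta_a=\hat\beta1_{\mathcal G_a}$, and let $E_a$ integrate over the observations in $J_a$. Define the finite quantity
$$\mu=\max_{a=1,2}\ \sup_{|v|^2\le H}\|v'\beta_a\|_{L_p}.$$

Work on $\mathcal G_1$, with $R=S^{-1}$, and let $i\in J_2$. Subtracting the normal equations gives
$$(S+\tilde x_i\tilde x_i')(\hat\beta-\hat\beta^{(i)})=x_i(g_i-x_i'\hat\beta^{(i)})-\tilde x_i(\tilde g_i-\tilde x_i'\hat\beta).$$
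By the Sherman–Morrison formula and $|\tilde x_i'Rx_i|\le1$,
$$|v'(\hat\beta-\hat\beta^{(i)})|\le a_i(v)\,\epsilon_i,\qquad \epsilon_i=|g_i-x_i'\hat\beta^{(i)}|+|\tilde g_i-\tilde x_i'\hat\beta| .$$
In each of these two residuals, the data point is independent of the fit and of $\mathcal G_1$. Therefore $\|\epsilon_i1_{\mathcal G_1}\|_{L_p}\le2(1+\mu)$.

Hölder's inequality, (A.3) and $a_i(v)^2\le84H/n$ give
$$\Big(\tilde E\sum_{i\in J_2}a_i(v)^2\epsilon_i^2\Big)^{p/2}\le\Big(\frac{84H}n\Big)^{p/2}\tilde E\sum_{i\in J_2}\epsilon_i^p .$$
Apply (A.1) conditionally on the first half, integrate its $p$th power, and use $n^{1/p}\le e$. Then repeat with the halves exchanged. With $\sigma=200\sqrt{Hp/n}$, we get
$$\|v'(\beta_1-E_2\beta_1)\|_{L_p}\le\sigma(1+\mu),\qquad \|v'(\beta_2-E_1\beta_2)\|_{L_p}\le\sigma(1+\mu).$$
By Jensen's inequality, the second bound also holds for $v'(E_2\beta_2-E\beta_2)$.

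On $\mathcal G_1$ we have $|E_2\beta_1-E_2\beta_2|\le\sqrt6\,\pi$. Also $|E\beta_2-\bar\beta|\le\sqrt6\,\pi$. Adding the four differences yields
$$\|v'(\hat\beta-\bar\beta)1_{\mathcal G_1}\|_{L_p}\le2\sigma(1+\mu)+2\sqrt{6H}\,\pi\le3\sigma(1+\mu).$$
The same holds with $\mathcal G_2$, so $\mu\le\sqrt H|\bar\beta|+3\sigma(1+\mu)$. For large $c_1$ we have $3\sigma\le1/2$. Then $1+\mu\le2(1+\sqrt H|\bar\beta|)$, and the lemma follows. □

The next proof starts from the leave-one-out equation for a mean inverse, a standard device for random matrices [1, 9]. We close it together with a bound on a fourth moment.

**Lemma A.2.** *$\sqrt H|\bar\beta|\le c\,\delta$.*

*Proof.* Let $R$ be built from the first $n-1$ observations, and put $\bar R=ER$. Let $(x,g)$ and $y$ be further independent copies, and define
$$Q=\kappa^4+n^4E(x'Ry)^4,\qquad \theta=H\sqrt Q/n^2 .$$
Throughout, $u,v,w$ have squared length at most $H$.

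Each identity between inverses below holds outside an event of probability at most $2\pi$. These events contribute $O(n^{-90})$ to the expectations that occur. Since $H,Q\ge1$, such contributions are absorbed in the bounds, and we omit them.

*Step 1: fluctuations of $R$.* The identity
$$R-R^{(i)}=R(\tilde x_i\tilde x_i'-x_ix_i')R^{(i)}$$
bounds $|u'(R-R^{(i)})w|$ by $a_i(u)\max\{|x_i'R^{(i)}w|,|\tilde x_i'R^{(i)}w|\}$. Applying this bound to the pairs $(w,x_i)$ and $(w,\tilde x_i)$ shows that the maximum is at most $(1+6H/n)a_i(w)$. Hence
$$|u'(R-R^{(i)})w|\le2a_i(u)a_i(w). \tag{A.4}$$

The same identity gives
$$(1+x_i'R^{(i)}x_i)\,u'Rx_i=u'R^{(i)}x_i+(u'R\tilde x_i)(\tilde x_i'R^{(i)}x_i).$$
Thus $a_i(x)\le|x'R^{(i)}x_i|+2|x'R\tilde x_i|$. Both bilinear forms on the right have the law of $x'Ry$, so
$$Ea_i(x)^4\le cQ/n^4. \tag{A.5}$$

Write $s(u)^2=\operatorname{Var}(u'Ru)$. From (A.1) with $p=2$ and (A.3)–(A.5),
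$$s(u)^2\le\frac{cH^3}{n^3},\qquad Es(x)^2\le\frac{cQ}{n^3},\qquad E|(R-\bar R)u|^2=E\operatorname{Var}(x'Ru\mid x)\le\frac{cH^2}{n^3}. \tag{A.6}$$

For the fourth moment, fix the sample and put $T(x,y)=\tilde E\sum_ia_i(x)^2a_i(y)^2$. This kernel is symmetric and non-negative, and $E_yT(x,y)\le cH^2/n^3$ by (A.3). By Schur's test, its operator norm on $L_2$ of the law of $x$ obeys the same bound. Therefore
$$E_{x,y}T(x,y)^2=\tilde E\sum_i\langle a_i^2,Ta_i^2\rangle\le\frac{cH^2}{n^3}\,\tilde E\sum_iE_xa_i(x)^4 .$$
Now (A.1) with $p=4$, (A.4) and (A.5) yield
$$E\{x'(R-\bar R)y\}^4\le cH^2Q/n^6. \tag{A.7}$$

*Step 2: the leave-one-out equations.* Put $h(u)=1/(1+u'Ru)\in[1/2,1]$, and
$$\bar h(u)=Eh(u),\qquad h_0=E\bar h(x),\qquad \gamma^2=\operatorname{Var}\bar h(x).$$
Note that $\operatorname{Var}h(u)\le s(u)^2$. We can write $nE[h(u)Ru]=nh_0\bar Ru+\chi(u)$, where
$$\chi(u)=n(\bar h(u)-h_0)\bar Ru+nE\big[(h(u)-\bar h(u))(R-\bar R)u\big].$$

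The Sherman–Morrison formula gives $S^{-1}x_n=h(x_n)Rx_n$. Take expectations in $\hat\beta=\sum_ig_iS^{-1}x_i$ and in $\mathrm{Id}=\sum_iS^{-1}x_ix_i'$, on the event $S\succeq n\,\mathrm{Id}/6$. By exchangeability and (2.6), up to the omitted terms,
$$\bar\beta=E[g\chi(x)],\qquad \Delta:=nh_0\bar R-\mathrm{Id}=-E[\chi(x)x'].$$
The Cauchy–Schwarz inequality and (A.6) give
$$|v'\bar\beta|\le n\gamma|\bar Rv|+n\{Es(x)^2\}^{1/2}\{E|(R-\bar R)v|^2\}^{1/2}\le c(\sqrt H\gamma+\theta). \tag{A.8}$$
The coordinates of $x$ are orthonormal. Bessel's inequality and (A.6) therefore give
$$\|\Delta\|_{HS}\le\{E|\chi(x)|^2\}^{1/2}\le c(\sqrt H\gamma+\theta). \tag{A.9}$$

*Step 3: the bound on $\gamma$.* Taylor's formula gives $|\bar h(u)-1/(1+u'\bar Ru)|\le s(u)^2$. By (A.6), $\|s(x)^2\|_{L_2}\le c\theta\sqrt H/n$. Moreover,
$$x'\bar Rx=\frac{|x|^2+x'\Delta x}{nh_0},\qquad E(x'\Delta x)^2\le H\|\Delta\|_{HS}^2 .$$
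Since $a\mapsto1/(1+a)$ is 1-Lipschitz on $[0,\infty)$, (A.9) yields
$$\sqrt H\gamma\le c\,\frac{\sqrt H\tau}n+c\,\frac Hn(\sqrt H\gamma+\theta).$$
As $H/n$ is small, we may absorb $\gamma$ on the left. Then (A.8) and (A.9) become
$$\sqrt H|\bar\beta|+\|\Delta\|_{HS}\le c\big(\sqrt H\tau/n+\theta\big). \tag{A.10}$$

*Step 4: the bound on $Q$.* Decompose $nR=(\mathrm{Id}+\Delta)/h_0+n(R-\bar R)$. Since $\|\Delta\|_{op}\le7$, we have $E(x'\Delta y)^4\le49H^2\|\Delta\|_{HS}^2$. By (A.7) and (A.10),
$$Q\le c\kappa^4+cH^3\tau^2/n^2+c(H/n)^2Q .$$
The last term can again be absorbed. It follows that
$$\theta\le cH\kappa^2/n^2+c(H/n)^2\sqrt H\tau/n\le c\,\delta,$$
and (A.10) completes the proof. □

**Lemma A.3.** *Take $\nu$ independent copies of the pair $(z,g)$ of Section 2.3. Let $D$ and $\bar\eta$ be the sample means of $V=zz'-\mathrm{Id}$ and $\eta=gz$. Let $\beta^\circ$ be the least squares coefficient $(\mathrm{Id}+D)^{-1}\bar\eta$ if $\|D\|_{op}\le1/2$, and zero otherwise. Then $E|\beta^\circ|^2=O(1/\nu)$, and*
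$$E\beta^\circ=\begin{cases}-\frac32\,\nu^{-2}e_4+O(\nu^{-5/2})&\text{in case (i)},\\[2pt]-\frac{672}{625}\,\nu^{-1}e_4+O(\nu^{-3/2})&\text{in case (ii)}.\end{cases}$$

*Proof.* Both $D$ and $\bar\eta$ are means of bounded centered variables in a fixed dimension. They are $O(\nu^{-1/2})$ in every $L_p$, and $P(\|D\|_{op}>1/2)$ is exponentially small. This gives the second moment bound and, for fixed $\ell$,
$$E\beta^\circ=\sum_{j=0}^{\ell}(-1)^jE[D^j\bar\eta]+O(\nu^{-(\ell+2)/2}).$$

In case (ii) take $\ell=1$. The claim follows from $E[D\bar\eta]=\nu^{-1}E[V\eta]$ and
$$E[V\eta]=4E[hw^3]\,e_4=\tfrac{672}{625}e_4 .$$

In case (i) take $\ell=3$. Here $V\eta=3\eta$ and $EV^2=3\,\mathrm{Id}$. Expand the products of sample means. A term in which some observation occurs exactly once has mean zero. So does a term involving only one observation, because $E[V^j\eta]=3^jE\eta=0$.

There remain the three pairings in $D^3\bar\eta$, each with weight $(\nu-1)/\nu^3$. With tildes marking an independent copy, two of them are $E[\tilde V^2V\eta]=0$ and $E[V\tilde V^2\eta]=0$. Put $\rho=z'\tilde z$. Using $E(\rho\tilde z\mid z)=z$ and $E(\rho^2\mid z)=4$, the third is
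$$E[\tilde VV\tilde V\eta]=E[g(\rho^2-4)(\rho\tilde z-z)]=E[g\rho^3\tilde z].$$
Finally,
$$\rho^3=10\rho+6\sum_{i<j<l}z_iz_jz_l\,\tilde z_i\tilde z_j\tilde z_l .$$
Only the triple $\{1,2,3\}$ contributes. Since $E[gz_1z_2z_3]=1/2$ and $E[z_1z_2z_3z]=e_4/2$, the third pairing equals $\frac32e_4$. □
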